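# THE EXACT PRICE OF A UNIFORM RANDOM DESIGN IN SOBOLEV REGRESSION

Claude

*Autonomous unpublished manuscript*

## Summary

Random and equidistant designs lead to the same minimax risk to first order. This paper determines the difference between them for Gaussian errors, a uniform random design, integrated squared error and a periodic Sobolev class of smoothness $s\ge2$. If $R$ is the minimax risk among all estimators for $n$ equidistant points, then the minimax risk for $n$ random points is
$$R+\Big(\frac{2s}{2s+1}+o(1)\Big)\frac{R^2}{\sigma^2}.$$
The random design needs $(1+o(1))\,nR/\sigma^2$ additional observations to catch up. That is one observation for each degree of freedom of the optimal linear smoother. The same law holds within the class of linear smoothers, where it is attained by an explicit binned $O(n)$ method.

*Key words and phrases:* random design; deficiency; second order minimax risk; least favourable prior; binning

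*AMS Subject Classification:* Primary 62G08, Secondary 62C20, 62G20

## 1 Introduction

How much is lost when the design points of a regression are drawn at random instead of being placed on a grid? For particular estimators the answer varies widely. The variance of the Gasser–Müller (1979) estimator grows by the factor 1.5, while the local linear estimator loses nothing to first order (Fan, 1993).

Kneip and Engel (1994) removed the factor 1.5 by binning the data onto a grid, and for a uniform design they examined the next order. With two derivatives and the best bin size, the correction terms in their pointwise mean squared error have relative order $n^{-8/15}$. This corresponds to losing about $n^{7/15}$ observations. Their calculation raises the question of how large a loss is caused by the design itself, so that no estimator can remedy it. In the language of Hodges and Lehmann (1970), this is the deficiency of the random design.

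First order theory cannot see this quantity. On Sobolev classes the minimax risk is governed by the constant of Pinsker (1980) for both designs (Nussbaum, 1985; Efromovich, 1996). The experiments are even asymptotically equivalent (Brown, Cai, Low and Zhang, 2002; Reiß, 2008), but the available bounds on their distance are much larger than the effect in question. The nonasymptotic theory of Pathak, Wainwright and Xiao (2024) determines random design risks up to constant factors. Variance estimation behaves differently: there the two designs can differ already in the rate (Shen, Gao, Witten and Han, 2020; Aronow and Lopatto, 2026).

There are good hints at the answer. In linear regression with $p$ Gaussian regressors the risk is $\sigma^2p/(n-p-1)$ rather than $\sigma^2p/n$ (Breiman and Freedman, 1983). Mourtada (2022) treats general regressors, and Dicker (2016) gives the limiting minimax risk on Euclidean balls for Gaussian regressors. A similar reduction of the sample size appears in the approximate learning curves of Sollich (1999) for Gaussian priors, and in deterministic equivalents for ridge regression (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). These results do not determine the deficiency for the minimax risk among all estimators on a smoothness class.

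In this paper we determine it for periodic Sobolev classes with $s\ge 2$, Gaussian errors and a uniform design. The deficiency is asymptotic to the trace $k\asymp n^{1/(2s+1)}$ of the minimax linear smoother.

The difficulty is one of precision. The two minimax risks differ by an amount of order $k^2/n^2$, whereas we can locate each of them only to within $O(\log n/n)$. Subtracting two expansions is therefore of no use, and neither is a prior that is merely asymptotically least favourable. We compare the two designs prior by prior, and then prove a regularity property of the exact least favourable priors without computing them.

Section 2 fixes the notation and recalls Pinsker's filter. Section 3 states the main theorem and the two propositions behind it. Section 4 treats linear smoothers. All proofs are in the Appendix.

## 2 Minimax Risk and Pinsker's Filter

We observe
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n .$$
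Let $\varphi_0=1$, and for $j\ge1$ let $\varphi_j(x)=\sqrt2\cos2\pi jx$ and $\varphi_{-j}(x)=\sqrt2\sin 2\pi jx$. Write $m=\sum_j m_j\varphi_j$, and put $b_0=1$ and $b_j=(2\pi|j|)^s$ for $j\neq0$.

**Assumptions**

(A 1). The errors are independent $N(0,\sigma^2)$ and independent of the design.

(A 2). $m\in\mathcal F=\{m:\sum_j b_j^2m_j^2\le L^2\}$ for a real number $s\ge2$. The numbers $s,L,\sigma$ are fixed and known.

(A 3). Either $X_i=i/n$, or the $X_i$ are independent and uniform on $[0,1]$.

For integer $s$, the class $\mathcal F$ consists of the periodic functions with $(\int m)^2+\int (m^{(s)})^2\le L^2$. We denote by $R_{\rm eq}(n)$ and $R_{\rm rand}(n)$ the value of
$$\inf_{\hat m}\sup_{m\in\mathcal F}\mathrm E\int_0^1(\hat m-m)^2$$
under the two designs. The expectation includes the randomness of the design. Restricting the infimum to estimators linear in $Y_1,\dots,Y_n$, with weights depending arbitrarily on the design, gives $R^{\rm lin}_{\rm eq}(n)$ and $R^{\rm lin}_{\rm rand}(n)$. The deficiency of the random design is
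$$d_n=\min\{n':R_{\rm rand}(n')\le R_{\rm eq}(n)\}-n ,$$
and $d_n^{\rm lin}$ is defined in the same way.

For $t>0$ let $A_t$ solve $\sum_jb_j(A_t-b_j)_+=tL^2/\sigma^2$. Pinsker's filter and its degrees of freedom are
$$w_j=w_j(t)=(1-b_j/A_t)_+,\qquad W=\mathrm{diag}(w_j),\qquad k_t=\operatorname{tr}W .$$
Comparing sums with integrals gives
$$k_t=P_s\Big(\frac{tL^2}{\sigma^2}\Big)^{1/(2s+1)}+O(1),\qquad \operatorname{tr}W^2=\beta k_t+O(1),\tag{2.1}$$
where
$$\beta=\frac{2s}{2s+1},\qquad P_s=(2s+1)^{1/(2s+1)}\Big(\frac{s}{\pi(s+1)}\Big)^{\beta}.$$
Throughout, $k=k_n$ and $r=k/n\asymp k^{-2s}$.

Both designs will be compared with a sequence model. Let $\mathcal F_N$ consist of the $m\in\mathcal F$ with $m_j=0$ for $|j|>N$, and take $N=n^3$. The *sequence model at level $t$* is
$$y=\theta+Z,\qquad \theta_j=\sqrt t\,m_j/\sigma,\quad |j|\le N,\quad m\in\mathcal F_N,\tag{2.2}$$
with $Z$ standard normal. Let $R(t)$ be its minimax risk for estimating $m$. By Pinsker (1980), $Wy$ is minimax among linear estimators of $\theta$, with maximal risk $k_t$.

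## 3 The Price of a Random Design

**Theorem 1** *Under (A1)–(A3), as $n\to\infty$, we have $R_{\rm eq}(n)\sim\sigma^2k/n$ and*

(a).
$$R_{\rm rand}(n)=R_{\rm eq}(n)+\Big(\frac{2s}{2s+1}+o(1)\Big)\frac{R_{\rm eq}(n)^2}{\sigma^2},$$

(b).
$$d_n\sim k\sim P_s\,(nL^2/\sigma^2)^{1/(2s+1)} .$$

For $s=2$ the price is about $0.399\,(nL^2/\sigma^2)^{1/5}$ observations. Another reading of (a) is that randomizing the design acts like increasing the error variance from $\sigma^2$ to $\sigma^2+R_{\rm eq}(n)$.

The proof rests on two propositions, which we state for $\sigma=1$. For a prior $\pi$ on $\mathcal F_N$, let $B_{\rm rand}(\pi)$ and $B(\pi,t)$ be the Bayes risks for estimating $m$ from $n$ random points and from (2.2), respectively.

In (2.2), let $c$ be the posterior covariance matrix of $\theta$ and let $\kappa$ be the tensor of its third central posterior moments. We identify vectors with functions, so that $c(x,z)=\sum_{i,j}c_{ij}\varphi_i(x)\varphi_j(z)$, and similarly for $\kappa$. The Euclidean norm of a vector is $|\cdot|$, and the Hilbert–Schmidt norm of a matrix or tensor is $\|\cdot\|$.

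**Proposition 1** *Under (A1)–(A3), uniformly over all priors on $\mathcal F_N$,*
$$B_{\rm rand}(\pi)=B(\pi,n)+n^{-2}\,\Xi(\pi)+o(r^2),$$
*where, with $c$ and $\kappa$ taken at level $n$,*
$$\Xi(\pi)=\mathrm E\Big[\iint c(x,x)c(x,z)^2dx\,dz-\frac12\iint\kappa(x,x,z)^2dx\,dz-\operatorname{tr}c^3+\frac12\|\kappa\|^2\Big].$$

Pinsker's Gaussian prior has $c=W$ and $\kappa=0$, which gives $\Xi\sim\beta k^2$. But that prior is not supported on $\mathcal F_N$. Moreover, $\Xi$ involves the derivatives $c$ and $\kappa$ of the Bayes estimator. Knowing that this estimator is close to $Wy$ in mean square does not tell us that its derivatives are close to those of $Wy$. The next result uses exact optimality to obtain such information.

**Proposition 2** *Assume (A2), let $t\in[n/2,2n]$, and put $\gamma=(s+1)/(4s+2)$.*

(a). $k_t-C\log n\le tR(t)\le k_t$, *where $C$ depends only on $s$ and $L$.*

(b). *For every $\varepsilon>0$, uniformly over the least favourable priors at level $t$,*
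$$\mathrm E\|c-W\|^2=O(k^{1-\gamma+\varepsilon}).$$

Since $\|W\|^2\asymp k$, part (b) says that the Jacobian of the exact minimax estimator is asymptotically Pinsker's filter.

## 4 An Optimal Linear Smoother

The estimator behind Theorem 1 is not explicit. Among linear smoothers, the class in which Kneip and Engel measured efficiency, there is an explicit solution.

**Definition 1** Put $t=n-k$ and $w_j=w_j(t)$. Let $\hat m$ minimize
$$\sum_{i=1}^n(Y_i-g(X_i))^2+t\sum_{j:\,w_j>0}\frac{1-w_j}{w_j}\,g_j^2\tag{4.1}$$
over $g=\sum_{w_j>0}g_j\varphi_j$. For the *binned version* of $\hat m$, divide $[0,1]$ into $\lceil k^2\rceil$ equal bins. In (4.1), replace $g(X_i)$ by the value at $X_i$ of the Taylor polynomial of $g$ of degree $\lceil12s+6\rceil$ about the centre of the bin containing $X_i$.

With the kernel $K(x-z)=\sum_jw_j\varphi_j(x)\varphi_j(z)$, the normal equations of (4.1) read
$$\hat m(x)=\int_0^1K(x-z)\hat m(z)\,dz+\frac1{n-k}\sum_{i=1}^nK(x-X_i)\big(Y_i-\hat m(X_i)\big).$$
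Thus $\hat m$ is a convolution corrected by a kernel average of its own residuals, with divisor $n-k$ in place of $n$.

**Theorem 2** *Assume (A1)–(A3).*

(a). $R^{\rm lin}_{\rm rand}(n)=R^{\rm lin}_{\rm eq}(n)+(\beta+o(1))\sigma^2r^2$ *and* $d_n^{\rm lin}\sim k$.

(b). *Under the random design, $\hat m$ and its binned version have maximal risk $R^{\rm lin}_{\rm rand}(n)+o(r^2)$ over $\mathcal F$. The coefficients of the binned version can be computed in $O(n)$ arithmetic operations.*

The risk formula obtained for $\hat m$ in the proof agrees with the deterministic equivalents cited in Section 1.

## Appendix

We take $\sigma=1$, since the general case follows by rescaling. Constants $C$ depend only on $s$ and $L$. Note that $k=O(n^{1/5})$ and $1/4<\gamma\le3/10$.

We use the following standard facts for the compact parameter set $\mathcal F_N$ (Wald, 1950). The minimax risk is the maximum of the Bayes risks. In (2.2), the Bayes estimator of a least favourable prior $\pi$ is minimax, and its risk function attains its maximum at $\pi$-almost every point.

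**Lemma 1**

(a). *Replacing $\mathcal F$ by $\mathcal F_N$ changes $R_{\rm rand}(n)$ by $o(r^2)$.*

(b). *For integers $n'\in[n,2n]$, we have $R_{\rm eq}(n')=R(n')+o(r^2)$ and $R^{\rm lin}_{\rm eq}(n')=k_{n'}/n'+o(r^2)$.*

**Proof of Lemma 1:** Truncation at $N$ changes $m$ by $O(N^{-s})$ in $L_2$. It changes the law of the data by $O(\sqrt nN^{-s})$ in total variation. Estimators may be projected onto $\mathcal F$, so the loss may be taken bounded. This proves (a).

For (b), put $J=\lceil k^{5/2}\rceil$. Then $J^{-2s}=O(r^{5/2})$ and $(J/n)^s=O(r^{5/4})$. On $\mathcal F_J$ the equidistant design reduces by sufficiency to the sequence model at level $n'$. Passing from $\mathcal F_N$ to $\mathcal F_J$ lowers $R(n')$ by $O(J^{-2s})$ and leaves the linear minimax risk unchanged. This gives the lower bounds.

For general $m\in\mathcal F$, the empirical Fourier coefficients with $|j|\le J$ are independent $N(\tilde m_j,1/n')$. The difference $\tilde m_j-m_j$ comes from the frequencies $ln'\pm|j|$, $l\ge1$. The Cauchy–Schwarz inequality gives $\sum_{|j|\le J}(\tilde m_j-m_j)^2\le Cn^{-2s}$, and hence $\tilde m\in(1+Cr^{5/4})\mathcal F_J$. Dilating the class by a factor $a\ge1$ multiplies the minimax risk by at most $a^2$. Therefore
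$$R_{\rm eq}(n')\le\big((1+Cr^{5/4})R(n')^{1/2}+Cn^{-s}\big)^2+CJ^{-2s}=R(n')+o(r^2).$$
The same argument applies to linear estimators. $\square$

We next consider mixed experiments. They consist of $i$ random design points, the sequence model at level $t$, and possibly one further Gaussian observation of $m(x)$ at a fixed $x$, all with independent errors. Such an experiment is called *rich* if $\max(i,t)\ge n/3$. Given the data, $m^1,m^2,\dots$ denote independent draws from the posterior, and $\langle\cdot\rangle$ denotes the average over these draws. The symbol $\mathrm E$ includes this average.

We write $U\prec a$ if $(\mathrm E|U|^p)^{1/p}=O(n^\varepsilon a)$ for all $p\ge1$ and $\varepsilon>0$, uniformly over the priors, rich experiments and points $x$ under consideration. The notation also applies to nonrandom $U$. These bounds can be multiplied, by Hölder's inequality. If $U\prec a\le n^C$, $V\ge0$ and $\mathrm EV^2\le n^C$, then splitting at $|U|=n^\varepsilon a$ gives
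$$\mathrm E(|U|V)\prec a\,\mathrm EV+n^{-10}.\tag{5.1}$$

**Lemma 2** *Let $\rho=n^{-1+1/(2s)}$. Then $\int(m^1-m^2)^2\prec r$ and $(m^1(x)-m^2(x))^2\prec\rho$.*

**Proof of Lemma 2:** Each $m^a$ has the same joint law with the data as $m$. By the triangle inequality it suffices to find estimators whose errors obey these bounds. Use the orthogonal series estimator with cut-off $J$, computed from the random points if $i\ge n/3$ and from the sequence model otherwise.

Each estimated coefficient has error $\prec n^{-1/2}$, so the integrated squared error is $\prec J/n+J^{-2s}$. Take $J=\lceil k\rceil$.

At a point, the squared bias is $O(J^{1-2s})$. The squared stochastic error is $\prec J/n$. This is immediate in the sequence model. For random points it follows from Rosenthal's inequality, since the summands have $p$-th moments $O(J^{p-1})$. Take $J=\lceil n^{1/(2s)}\rceil$. $\square$

**Proof of Proposition 1**

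We exchange the observations one at a time by Lindeberg's method; see Korada and Montanari (2011) for its use in Bayesian problems.

Let $\nu$ be either Lebesgue measure or the point mass at $x$, with inner product $(\cdot,\cdot)_\nu$. Extend a rich experiment by a Gaussian observation of $m$ in $L_2(\nu)$ with precision $\eta\ge0$. For Lebesgue measure this raises the level by $\eta$. For the point mass and $\eta=1$ it adds the design point $x$.

By the filtering equation (Liptser and Shiryaev, 1977, Chapter 8; see also Eldan, 2013), the posterior density satisfies
$$dp_\eta(m)=p_\eta(m)\,(m-\langle m\rangle,d\mathsf B_\eta)_\nu$$
with a standard Brownian motion $\mathsf B$. For bounded $\Phi=\Phi(m^1,\dots,m^q)$, Itô's product rule gives
$$\frac{d}{d\eta}\mathrm E\Phi=\mathrm E\,D_\nu\Phi,\qquad D_\nu\Phi=\Phi\sum_{1\le a<b\le q}(m^a-m^{q+1},\,m^b-m^{q+2})_\nu .$$
Write $D$ and $D_x$ for the two cases, so that $\int D_x\Phi\,dx=D\Phi$. By Lemma 2, $\Phi\prec a$ implies $D_x\Phi\prec a\rho$ and $D\Phi\prec ar$. Also $r=O(\rho)$.

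Let $\mathrm E_{i,t}$ refer to a rich experiment with $i$ points and level $t$. Expand both extensions in $\eta$ and average over $x$. The first order terms cancel, and for $\Phi\prec a$ we obtain
$$\mathrm E_{i+1,t}\Phi-\mathrm E_{i,t+1}\Phi-\mathrm E_{i,t}\,G\Phi\prec a\rho^3,\qquad G\Phi=\frac12\Big(\int D_x^2\Phi\,dx-D^2\Phi\Big)\prec a\rho^2.\tag{5.2}$$
Telescoping, with one further change of level by 1 if necessary, yields
$$\mathrm E_{i,t}\Phi-\mathrm E_{0,n}\Phi\prec a\,n\rho^2\qquad\text{if } i+t\in\{n-1,n\}.\tag{5.3}$$

The Bayes risk is the expectation of $\Phi_0=\frac12\int(m^1-m^2)^2\prec r$. Since $n\rho^2\le n^{-1/2}$, (5.3) gives
$$B_{\rm rand}(\pi)-B(\pi,n)=o(1/n).\tag{5.4}$$
Now sum (5.2) for $\Phi_0$ over $i+t=n-1$, and apply (5.3) to $G\Phi_0$. This gives
$$B_{\rm rand}(\pi)-B(\pi,n)-n\,\mathrm E_{0,n}G\Phi_0\prec r(n\rho^2)^2\le r/n .$$
As $r/n=r^2/k$, the left side is $o(r^2)$.

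It remains to evaluate $\mathrm E_{0,n}G\Phi_0$. Let $\bar c$ and $\bar\kappa$ be the second and third central posterior moments of $m$. The filtering equation gives
$$\frac d{d\eta}\mathrm E\Phi_0=-\mathrm E\iint\bar c(x,z)^2\,\nu(dx)\,dz$$
and
$$d\bar c(x,z)=(\bar\kappa(x,z,\cdot),d\mathsf B_\eta)_\nu-(\bar c(x,\cdot),\bar c(z,\cdot))_\nu\,d\eta .$$
Applying Itô's formula to $\bar c(x,z)^2$, we find
$$\mathrm ED_x^2\Phi_0=\mathrm E\int\big(2\bar c(x,x)\bar c(x,z)^2-\bar\kappa(x,x,z)^2\big)dz,\qquad \mathrm ED^2\Phi_0=\mathrm E\big(2\operatorname{tr}\bar c^3-\|\bar\kappa\|^2\big).$$
At level $n$ we have $\bar c=c/n$ and $\bar\kappa=\kappa/n^{3/2}$. Hence $n\mathrm E_{0,n}G\Phi_0=n^{-2}\Xi(\pi)$. $\square$

Since $D^2\Phi_0\prec r^3$, the same calculation gives a Taylor formula in the level. Uniformly in $\pi$, with $c$ taken at level $t\in[n/2,2n]$,
$$B(\pi,t')=B(\pi,t)-(t'-t)\,t^{-2}\,\mathrm E\|c\|^2+o(r^2)\qquad\text{for } |t'-t|\le k^{3/2}.\tag{5.5}$$

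We now work in the model (2.2) at a level $t\in[n/2,2n]$. The parameter set is
$$\{\theta:Q(\theta)\le1\},\qquad Q(\theta)=\sum_ja_j\theta_j^2,\quad a_j=b_j^2/(tL^2).$$
Put $\mu^2=tL^2/A_t^2$ and $\tau_j=w_j/(1-w_j)$. The definition of $A_t$ gives
$$1-w_j=\min(1,\mu\sqrt{a_j}),\qquad \sum_ja_j\tau_j=1,\qquad \mu^2=\sum_jw_j(1-w_j)\asymp k .$$
The risk of $Wy$ is therefore
$$\ell(\theta)=\sum_j\big((1-w_j)^2\theta_j^2+w_j^2\big)\le\mu^2Q(\theta)+\operatorname{tr}W^2\le k_t .$$

For a prior $\pi$, let $\delta(y)$ be the posterior mean of $\theta$, and let $u,u'$ be independent centred posterior draws. The pair $(u,y)$ has the law of $(\theta-\delta(y),y)$. The posterior is an exponential family in $y$, so the first three derivatives of $\delta$ are $c$, $\kappa$ and the fourth posterior cumulant. We have
$$|u|^2\prec k,\qquad u(x)^2\prec k^{5/4},\qquad \max_ju_j^2\prec1 .\tag{5.6}$$
The first two bounds follow from Lemma 2. The third follows by the same argument with $y$ as the estimator. Finally, put
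$$\Delta=c-W,\qquad\omega^2=\mathrm E\|\Delta\|^2,\qquad \Gamma=k_t-\mathrm E\operatorname{tr}c=k_t-tB(\pi,t)\ge0 .$$

**Lemma 3** *If $\Gamma=O(\log n)$, then*

(a). $\mathrm E\|c\|^2=\beta k_t+\omega^2+O(k^{1/2}\log n)$,

(b). $\mathrm E(|u|^2-k_t)^2\prec k$.

**Proof of Lemma 3:** Let $g=\delta(y)-Wy$. By orthogonality, $\mathrm E\operatorname{tr}c=\mathrm E\ell(\theta)-\mathrm E|g|^2$. Hence both $\mathrm E|g|^2$ and $\mathrm E(k_t-\ell(\theta))$ are at most $\Gamma$.

Put $v_j=\mathrm E\theta_j^2$. The same orthogonality in coordinate $j$ gives
$$\mathrm E\Delta_{jj}=(1-w_j)^2(v_j-\tau_j)-\mathrm Eg_j^2 .$$
The Bayes risk is at most that of the best diagonal linear estimator, so
$$\mathrm E\operatorname{tr}c\le\sum_j\frac{v_j}{1+v_j}=\mathrm E\ell(\theta)-\sum_j\frac{(1-w_j)^2(v_j-\tau_j)^2}{1+v_j}.$$
The last sum is thus at most $\Gamma$. Also $\sum_jw_j^2(1-w_j)^2(1+v_j)\le\mathrm E\ell(\theta)\le k_t$. The Cauchy–Schwarz inequality now yields $|\mathrm E\operatorname{tr}W\Delta|\le(\Gamma k_t)^{1/2}+\Gamma$. Expanding $\|W+\Delta\|^2$ and using (2.1) proves (a).

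For (b), write $\theta-\delta(y)=e-g$ with $e=(I-W)\theta-WZ$. Given $\theta$, the variable $|e|^2$ has mean $\ell(\theta)$ and variance at most $4k_t$. Moreover, $\mathrm E(k_t-\ell(\theta))^2\le k_t\Gamma$. Finally,
$$\big(|e-g|^2-|e|^2\big)^2\le|g|^2\,(|e-g|+|e|)^2,$$
and the last factor is $\prec k$. Now apply (5.1). $\square$

**Proof of Proposition 2**

We first prove (a), where only the lower bound is at issue. Let $\theta_0=0$ and let the other $\theta_j$ be independent $N(0,\tau_j)$. Then $Q(\theta)$ is a sum of independent exponential variables with means $O(1/k)$. It has mean $1-O(1/k)$, variance of exact order $1/k$, and a log-concave density.

By the central limit theorem, the intervals $[1-2k^{-1/2},1-k^{-1/2}]$ and $[1+k^{-1/2},1+2k^{-1/2}]$ have probabilities bounded away from zero. By unimodality, the density between them is at least $\sqrt k/C$. Hence the event $\mathcal A=\{1-1/k\le Q(\theta)\le1\}$ has $P(\mathcal A)\ge k^{-1/2}/C$. We use the prior obtained by conditioning on $\mathcal A$.

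Let $W'$ be $W$ with $w_0$ replaced by 0, and let $e=\theta-W'y$. On $\mathcal A$,
$$\mathrm E(|e|^2\mid\theta)=\mu^2Q(\theta)+\sum_{j\ne0}w_j^2\ge k_t-C .$$
Before conditioning, the law of $e$ given $y$ is $N(0,W')$, with $W'\le I$. Jensen's inequality, applied to $\exp(z\cdot e)$ and optimized over $z$, gives
$$|\mathrm E(e\mid y,\mathcal A)|^2\le2\log\frac1{P(\mathcal A\mid y)} .$$
By Jensen's inequality again, the expectation of the right side given $\mathcal A$ is at most $2\log(1/P(\mathcal A))$. The Bayes risk of the conditioned prior is therefore at least $k_t-C\log n$.

We turn to (b). By (a), Lemma 3 applies to a least favourable prior $\pi$. Let $\mathcal R(\theta)=\mathrm E|\delta(\theta+Z)-\theta|^2$, and let $\theta$ be a point where $\mathcal R$ attains its maximum over $\{Q\le1\}$. We move $\theta$ in a random direction resembling Pinsker's prior, along a curve that stays inside the ellipsoid. The idea comes from the fact that Gaussian priors are hardest under a variance constraint (see Guo, Wu, Shamai and Verdú, 2011).

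Put $T=k^{1/2-\gamma}$ and $\Sigma=\mathrm{diag}(\min(\tau_j,T))$. Let $\xi$ have the law $N(0,\Sigma)$ conditioned on $\sum_ja_j\theta_j\xi_j=0$. Its covariance is $\Sigma-zz^\top$ for a vector $z=z(\theta)$ with $|z|^2\le T$. In particular, $q=Q(\xi)$ has expectation at most 1. The curve
$$\eta\mapsto\theta\cos(\eta\sqrt q)+\xi\,\frac{\sin(\eta\sqrt q)}{\sqrt q}$$
lies in $\{Q\le1\}$, so the second derivative of $\mathcal R$ along it is nonpositive at $\eta=0$. That is,
$$\xi^\top\nabla^2\mathcal R\,\xi\le q\;\theta\cdot\nabla\mathcal R .$$
Shrinking $\theta$ towards 0 shows that $\theta\cdot\nabla\mathcal R\ge0$. Averaging over $\xi$ gives, for $\pi$-almost every $\theta$,
$$\operatorname{tr}(\Sigma\nabla^2\mathcal R)\le\theta\cdot\nabla\mathcal R+z^\top\nabla^2\mathcal R\,z .\tag{5.7}$$

With $u=\theta-\delta(y)$, differentiation gives
$$\nabla\mathcal R=2\mathrm E_\theta(I-c)u,\qquad \nabla^2\mathcal R=2\mathrm E_\theta\big[(I-c)^2-\kappa(u,\cdot,\cdot)\big].$$
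Under $\pi$ we have $\mathrm E(u\mid y)=0$ and $\mathrm E(uu^\top\mid y)=c$. Hence
$$\mathrm E\,\theta\cdot\nabla\mathcal R=2\mathrm E\operatorname{tr}(c-c^2),\qquad\mathrm E\nabla^2\mathcal R=2\mathrm E(I-c)^2 .$$

For the last term of (5.7) we differentiate the Gaussian density instead of $\delta$. For a unit vector $e$,
$$e^\top\nabla^2\mathcal R\,e=2+4\mathrm E_\theta(u\cdot e)(Z\cdot e)+\mathrm E_\theta(|u|^2-k_t)\big((Z\cdot e)^2-1\big).$$
Uniformly in $e$, this is at most $C\sqrt k+C\{\mathrm E_\theta(|u|^2-k_t)^2\}^{1/2}$. Integrating (5.7) and using Lemma 3(b), we obtain
$$\mathrm E\big[\operatorname{tr}\Sigma(I-c)^2+\|c\|^2\big]\le k_t+O(Tk^{1/2+\varepsilon}).\tag{5.8}$$

Let $\tilde W=\Sigma(I+\Sigma)^{-1}$. Completing the square in each column of $c$ shows that the left side of (5.8) is at least $\operatorname{tr}\tilde W+\mathrm E\|c-\tilde W\|^2$. The diagonal matrices $W$ and $\tilde W$ differ in $O(kT^{-1/s})$ entries, each by at most $1/T$. Therefore
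$$\omega^2=O\big(kT^{-1-1/s}+Tk^{1/2+\varepsilon}\big)=O(k^{1-\gamma+\varepsilon}).\qquad\square$$

**Lemma 4** *For every prior, $\mathrm E\|\kappa\|^2\prec k^{3/2}\omega+k\omega^2$ and $\mathrm E\operatorname{tr}c^3\prec k+k\omega^2$.*

**Proof of Lemma 4:** The logarithm of the marginal density of $y$ has gradient $\delta(y)-y$. Since $\kappa=\nabla c=\nabla\Delta$, integration by parts gives $\mathrm E\|\kappa\|^2=-\mathrm E\operatorname{tr}(\Delta M)$, where
$$M=\sum_l\big(\partial_l^2c+(\delta_l-y_l)\,\partial_lc\big)=\langle S\,uu^\top\rangle-2c^2,\qquad S=u\cdot(u+\delta-y)-\operatorname{tr}c .$$
There are no boundary terms, because all derivatives of $\delta$ are bounded.

The variable $u\cdot(u+\delta-y)$ has the law of $-(\theta-\delta)\cdot Z$. Since $Q(\theta-\delta)\le4$,
$$|(\theta-\delta)\cdot Z|\le|\theta-\delta|\Big(\sum_{|j|\le k}Z_j^2\Big)^{1/2}+2\Big(\sum_{|j|>k}Z_j^2/a_j\Big)^{1/2}\prec k .$$
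Thus $S\prec k$.

Let $S'$ be the same quantity for $u'$. Then $\|\langle Suu^\top\rangle\|^2=\langle SS'(u\cdot u')^2\rangle$ and $\langle(u\cdot u')^2\rangle=\|c\|^2$. Also $\|c^2\|\le\|c\|\operatorname{tr}c$. Hence (5.1) gives $\mathrm E\|M\|^2\prec k^2(k+\omega^2)$, and the first assertion follows from the Cauchy–Schwarz inequality.

The triangle inequality for the Schatten 3-norm gives $\operatorname{tr}c^3\le4\operatorname{tr}W^3+4\|\Delta\|^3$. As $\|\Delta\|\prec k$, the second assertion follows from (5.1). $\square$

**Proof of Theorem 1**

Lemma 1 and Proposition 2(a) give $R_{\rm eq}(n)\sim r$. By Lemma 1 we may replace $\mathcal F$ by $\mathcal F_N$, and for (a) it suffices to show that $R_{\rm rand}(n)=R(n)+\beta r^2+o(r^2)$.

Fix $\lambda$ with $1/4<\lambda<\gamma$ and put $h=k^{1+\lambda}$. By Proposition 2(b),
$$h\omega^2=o(k^2)\quad\text{for least favourable priors in (2.2).}\tag{5.9}$$

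*Step 1: The slope of $R$.* Let $|t-n|\le h$, so that $k_t=k+O(1)$. Let $\pi_n$ and $\pi_t$ be least favourable at the levels $n$ and $t$. Then $R(t)\ge B(\pi_n,t)$ and $R(n)\ge B(\pi_t,n)$. Apply (5.5), Lemma 3(a) and (5.9) to each prior at its own level. Since $hk^{1/2}\log n=o(k^2)$, the two inequalities give
$$R(t)=R(n)-\beta k\,(t-n)/n^2+o(r^2).\tag{5.10}$$

*Step 2: Three terms of $\Xi$.* Consider any prior with $\Gamma=O(\log n)$ at level $n$. Because $w_j=w_{-j}$, we have $\int W(x,z)^2dz=\operatorname{tr}W^2$ for every $x$. Hence
$$\mathrm E\iint c(x,x)W(x,z)^2=(k-\Gamma)\operatorname{tr}W^2=\beta k^2+o(k^2).$$
By (5.6) and (5.1),
$$\mathrm E\iint c(x,x)\Delta(x,z)^2\prec k^{5/4}\omega^2+1 .$$
Bound the cross term by the Cauchy–Schwarz inequality and recall that $\lambda>1/4$. Together with Lemma 4, this gives
$$\mathrm E\iint c(x,x)c(x,z)^2=\beta k^2+o(k^2+h\omega^2),\qquad\mathrm E\operatorname{tr}c^3+\mathrm E\|\kappa\|^2=o(k^2+h\omega^2).\tag{5.11}$$

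*Step 3: The lower bound.* The sequence model is invariant under a change of sign of $\theta_0$ and under separate rotations of the pairs $(\theta_j,\theta_{-j})$. The Bayes risk is concave in the prior, so there is an invariant least favourable prior $\pi$ at level $n$. We show that the remaining term of $\Xi(\pi)$ is $o(k^2)$. Up to the factor $-1/2$, it is
$$\mathrm E\iint\kappa(x,x,z)^2dx\,dz=\int\mathrm E\big[(u\cdot u')\,u(x)^2u'(x)^2\big]dx .\tag{5.12}$$

Applying the same transformation to $u$ and $u'$ preserves their joint law and their inner product. We may therefore average $u(x)^2u'(x)^2$ over the group. Let $u_{[0]}=u_0$ and $u_{[j]}=(u_j,u_{-j})$. After a uniformly random transformation, $u(x)$ becomes $\sum_{j\ge0}\xi_j\cdot u_{[j]}$. Here the $\xi_j$ are independent, bounded and centred, with identity covariance. The average is thus
$$|u|^2|u'|^2+2(u\cdot u')^2+O\Big(\sum_{j\ge0}|u_{[j]}|^2|u'_{[j]}|^2\Big).$$

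The last sum is $\prec k$ by (5.6), and $\mathrm E(u\cdot u')^2=\mathrm E\|c\|^2=O(k)$. Its contribution to (5.12) is therefore $\prec k^{3/2}$. The middle term contributes $2\mathrm E\|\kappa\|^2$, which is $o(k^2)$ by (5.9) and (5.11).

For the first term, put $V=\langle(|u|^2-k)^2\rangle$. Since $\langle u\rangle=0$,
$$\big\langle(u\cdot u')|u|^2|u'|^2\big\rangle=\big\langle(u\cdot u')(|u|^2-k)(|u'|^2-k)\big\rangle\le\|c\|\,V .$$
Lemma 3(b) gives $\mathrm EV\prec k$. As $V\prec k^2$, (5.1) gives $\mathrm EV^2\prec k^3$. Consequently
$$\mathrm E\|c\|V\le\|W\|\,\mathrm EV+\omega(\mathrm EV^2)^{1/2}\prec k^{3/2}(1+\omega).$$
By Proposition 2(b), $\mathrm E\|c\|V=o(k^2)$.

Hence $\Xi(\pi)=\beta k^2+o(k^2)$, and Proposition 1 yields
$$R_{\rm rand}(n)\ge B_{\rm rand}(\pi)=R(n)+\beta r^2+o(r^2).$$

*Step 4: The upper bound.* Now let $\pi$ be least favourable for the random design. By (5.4) and Proposition 2(a), it has $\Gamma=O(\log n)$ at level $n$. Proposition 2(b) does not apply to this prior. We therefore compare with the lower level $n-h$, which makes $\omega^2$ appear with a favourable sign.

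Since (5.12) is nonnegative, Proposition 1 and (5.11) give
$$B_{\rm rand}(\pi)\le B(\pi,n)+n^{-2}\big[\beta k^2+o(k^2+h\omega^2)\big].$$
By (5.5) and Lemma 3(a),
$$B(\pi,n)=B(\pi,n-h)-n^{-2}\big[\beta kh+h\omega^2+o(k^2)\big].$$
By (5.10),
$$B(\pi,n-h)\le R(n-h)=R(n)+n^{-2}\big[\beta kh+o(k^2)\big].$$
When these relations are added, the terms $\beta kh$ cancel and $-h\omega^2$ absorbs $o(h\omega^2)$. Thus $R_{\rm rand}(n)\le R(n)+\beta r^2+o(r^2)$, which proves (a).

*Step 5: The deficiency.* Fix $a>0$ and let $n'=n+\lfloor ak\rfloor$. Part (a) at sample size $n'$, Lemma 1(b) and (5.10) give
$$R_{\rm rand}(n')=R_{\rm eq}(n)+(1-a)\beta r^2+o(r^2).$$
Since $R_{\rm rand}$ is nonincreasing, $d_n/k\to1$. $\square$

**Proof of Theorem 2**

The number $k_t/t$ is the minimum, over all filters, of the maximal squared bias plus $\operatorname{tr}W^2/t$. Using the optimal filter of each level at the other level, we get from (2.1)
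$$k_t/t=k/n-\beta k(t-n)/n^2+o(r^2)\qquad\text{for } |t-n|=O(k).\tag{5.13}$$

Now let $t=n-k$ and restrict all matrices to the indices with $w_j>0$. Let $\phi_i$ be the vector of the corresponding $\varphi_j(X_i)$. Split $m=m'+m''$, where $m'$ is the part with these indices, and identify functions with their coefficient vectors. Put
$$H=\frac1t\sum_i\phi_i\phi_i^\top-I,\qquad S=(I+WH)^{-1},$$
$$e=(I-W)m',\qquad\zeta=\frac1tW\sum_i\phi_i\,m''(X_i),\qquad\xi=\frac1tW\sum_i\phi_i\epsilon_i .$$
The normal equations give $\hat m-m'=S(-e+\zeta+\xi)$.

Uniformly on $\mathcal F$ we have $|e|^2+|m''|^2=O(r)$, and Rosenthal's inequality gives $|\zeta|\prec r$. Since $|\phi_i|^2=O(k)$, the matrix Bernstein inequality (Tropp, 2012) gives $\|H\|_{\rm op}\prec r^{1/2}$.

The matrix of the normal equations is $M=t(W^{-1}-I)+\sum_i\phi_i\phi_i^\top$. It satisfies $\|M^{-1}\|_{\rm op}\le\max_j\tau_j/t\le L^2$. Hence $S=I-tM^{-1}H$ is always bounded by a power of $n$, and the event $\|H\|_{\rm op}>1/2$ is negligible. Up to a remainder of operator norm $\prec r^{3/2}$,
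$$S^\top S=I-(HW+WH)+(HWHW+WHWH+HW^2H).\tag{5.14}$$

For $U=W$ and $U=W^2$ we have $\phi_i^\top U\phi_i=\operatorname{tr}U$. It follows that, in operator norm,
$$\mathrm EH=rI+o(r),\qquad\mathrm EHWH=rI+o(r),\qquad\mathrm EHW^2H=\beta rI+o(r).$$
The same identity, together with $\mathrm E\phi_im''(X_i)=0$, gives
$$\mathrm E\zeta=\mathrm EH\zeta=\mathrm EHW\zeta=0,\qquad\mathrm E|\zeta|^2=(\beta r+o(r))\,|m''|^2 .$$
Inserting these into (5.14), we obtain $\mathrm ES^\top S=(1+\beta r)I+o(r)$ and
$$\mathrm E|S(e-\zeta)|^2=(1+\beta r)|e|^2+\beta r|m''|^2+o(r^2).$$
Given the design, $\xi$ is centred with covariance $W(I+H)W/t$. Therefore
$$\mathrm E|S\xi|^2=\frac1t\big[(1+\beta r)\operatorname{tr}W^2+\beta rk-2\beta rk+o(rk)\big].$$
Altogether, uniformly on $\mathcal F$,
$$\mathrm E\int(\hat m-m)^2=(1+\beta r)\big(|e|^2+|m''|^2+\operatorname{tr}W^2/t\big)-\beta r^2+o(r^2).$$

The second factor is the risk of Pinsker's filter at level $t$. It is at most $k_t/t$, with equality on the set $\mathcal S$ where $m''=0$ and $\sum_j b_j^2m_j^2=L^2$. Thus the risk of $\hat m$ is at most $k_t/t+o(r^2)$ on $\mathcal F$, and equals $k_t/t+o(r^2)$ uniformly on $\mathcal S$.

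For the lower bound, give the $m_j$ independent $N(0,\tau_j/t)$ priors, so that $\mathrm E\sum_j b_j^2m_j^2=L^2$. The Bayes estimator is $\hat m$. The risk of any linear smoother with finite maximal risk is a quadratic form in $m$ plus a constant. By homogeneity, its average under this prior is an average of its values on $\mathcal S$. Hence the Bayes risk is $k_t/t+o(r^2)$, and no linear smoother has maximal risk below the Bayes risk.

We have shown that $R^{\rm lin}_{\rm rand}(n)=k_t/t+o(r^2)$ and that $\hat m$ attains this value. Part (a) follows from (5.13), Lemma 1(b) and the argument of Step 5.

Finally, let $p=\lceil12s+6\rceil$. Binning changes each entry of $\phi_i$ by $O(k^{-p})$, and the bound $\|M^{-1}\|_{\rm op}\le L^2$ remains valid. The coefficient vector therefore changes by
$$O\big(n^3k^{-p}\max_i|Y_i|\big)=O\big(n^{-3}\max_i|Y_i|\big),$$
which changes the risk by $o(r^2)$. The binned normal equations involve only a fixed number of power sums of the $X_i$ in each bin, with and without the weights $Y_i$. These take $O(n)$ operations. Assembling and solving the equations takes $O(k^4)=o(n)$ more. $\square$
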